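# Logarithmic excitation in stochastic linear–quadratic adaptive control: A feedback law under which every estimator fails on a set of full dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a completely observed linear system with unknown drift matrices and unit Brownian noise. Least squares identifies every such plant when the extreme eigenvalues of the information matrix satisfy $\lambda_{\min}/\log\lambda_{\max}\to\infty$, and Lebesgue almost every plant when $\lambda_{\min}\to\infty$. We show that the null set in the second statement can be large whichever estimator is used. Given a stabilizable plant and $\kappa<\infty$, we construct a feedback law which stabilizes a ball around that plant and yields $\liminf\lambda_{\min}/\log\lambda_{\max}\ge\kappa$ throughout the ball. Under this law every estimator of the plant, or of its optimal LQ gain, is wrong with positive probability on a set of full Hausdorff dimension, even if it knows the law and the entire infinite trajectory. For small errors $\delta$ and estimators that are correct almost everywhere, the worst-case codimension of the unavoidable failure set is $\kappa\delta^2$, up to a factor which is at most logarithmic and tends to one as the system order grows.

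## I. INTRODUCTION

Two classical results permit closed-loop identification without persistent excitation. Lai and Wei [8] proved that least squares is strongly consistent at every parameter when $\lambda_{\min}/\log\lambda_{\max}\to\infty$. The Bayesian embedding of Sternby [17] and Kumar [7] needs only $\lambda_{\min}\to\infty$ when the noise is Gaussian, but it excludes an unspecified Lebesgue null set of plants. Such a set also appears in the limit theorems on which Levanony [10] bases a dither-free linear–quadratic (LQ) scheme. The exception matters in that setting, because Polderman [16] showed that a certainty-equivalence LQ controller has to identify the plant in order to be optimal.

Lai and Wei gave a parameter at which least squares is inconsistent when their ratio stays bounded. Nassiri-Toussi and Ren [15] showed that Kumar's null set can be nonempty. On the positive side, weighted least squares converges at every parameter, though not necessarily to it (Guo [1]), and Liu [11] recently obtained consistency without an exceptional set for a class of minimum variance regulators. Finite-sample lower bounds for arbitrary estimators under adaptive designs are due to Khamaru et al. [6]; see also Lattimore [9]. These results leave open how many plants the *best* estimator must give up. One could hope to confine its failures to a few points, or to a lower-dimensional surface.

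We show that this is impossible in general. Consider
$$dx_t=(Ax_t+Bu_t)\,dt+dw_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,$$
and put $D=n(n+m)$ and $q=n+m-1$. Let $O$ be a sufficiently small ball around any stabilizable plant. Call a feedback law $\kappa$-exciting if $\lambda_{\max}\to\infty$ and $\liminf\lambda_{\min}/\log\lambda_{\max}\ge\kappa$ almost surely, at every plant in $O$. We prove two results.

* For each finite $\kappa$ there is a stabilizing, $\kappa$-exciting law under which every estimator of the optimal gain is wrong with positive probability on a set of Hausdorff dimension $D$ (Theorem 5.6). Thus, at the Lai–Wei threshold, the unavoidable exceptional set jumps from empty to full-dimensional.
* Let $\delta$ be smaller than the radius of $O$, and let $a=\kappa\delta^2\le q/64$. There is a stabilizing, $\kappa$-exciting law under which every almost everywhere correct estimator errs by more than $\delta$, with probability close to one, on a set of codimension at most
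$$a\,(1+C\sqrt\chi+C\chi),\qquad \chi=q^{-1}\log(q^2/a),$$
where $C$ is absolute (Theorem 5.5). Under any $\kappa$-exciting law, least squares achieves codimension at least $\min(a,D)$ in $O$ (Theorem 3.1).

These laws are built for the purpose. They delimit what an excitation condition can guarantee, and say nothing against any particular certainty-equivalence scheme.

The proof constructs two priors, one fractal and one smooth, which are concentrated a distance $\delta$ apart and generate almost the same law for the whole trajectory. The input is chosen so that both priors predict the same drift. This is the uninformative action familiar from Bayesian learning [14, 2], and it is related to the feedback of past noise in the example of [8]. The difficulty is to make this input exciting. A settled gain reveals only a projection of the parameter, and by Marstrand's theorem [12] almost every such projection of a nearly full-dimensional measure is absolutely continuous. We therefore steer the gain repeatedly into a sparse arithmetic set, and choose the fractal so that all these gains are exceptional for it. Arithmetic examples of exceptional projections go back to Kaufman and Mattila [5].

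Section II fixes the setting. Section III gives the least squares benchmark. Section IV constructs the fractal prior, and Section V constructs the feedback law and proves the main results.

## II. PROBLEM STATEMENT

The system is
$$dx_t=(Ax_t+Bu_t)\,dt+dw_t,\tag{II.1}$$
where $n,m\ge1$, $x_0$ is deterministic and $w$ is a standard Brownian motion in $\mathbb R^n$. The vector $\theta\in\mathbb R^D$ lists the rows of $[A,B]$. Put $\phi_t=(x_t,u_t)$ and
$$G_t=I+\int_0^t\phi_s\phi_s^Tds,$$
with extreme eigenvalues $\lambda_{\min}(t)$ and $\lambda_{\max}(t)$. We write $|y|_X^2=y^TXy$.

Let $\mathcal F_t$ be the filtration of $x$. A *feedback law* is a progressively measurable functional $u$ of $x$ with $|u_t|\le C_T(1+\sup_{s\le t}|x_s|)$ for $t\le T$. By Girsanov's theorem and Beneš's criterion [4, §3.5], the law $P_\theta$ of the solution has density $e^{L_t(\theta)}$ on $\mathcal F_t$ with respect to Wiener measure, where
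$$L_t(\theta)=\int_0^t(Ax_s+Bu_s)\cdot dx_s-\frac12\int_0^t|Ax_s+Bu_s|^2ds.$$
For a prior $\nu$, put $P_\nu=\int P_\theta\,d\nu$ and $Z^\nu_t=\int e^{L_t}d\nu$. We also write $P_\nu$ for the joint law of $(\theta,x)$. Under $P_\nu$, the $\mathcal F_t$-drift of $x$ is the posterior mean of $Ax_t+Bu_t$. Total variation distance on $\mathcal F_t$, taken as a supremum over events, is denoted by $\|\cdot\|_t$.

An *estimator* is any $\mathcal F_\infty$-measurable function, and it may depend on the feedback law. The limit of any on-line algorithm is an example. An estimator $\vartheta$ of the plant is *correct at* $\theta$ if $P_\theta(\vartheta=\theta)=1$. For $\kappa>0$ define the event
$$\mathcal E_\kappa=\Big\{\lambda_{\max}(t)\to\infty,\ \ \liminf_{t\to\infty}\frac{\lambda_{\min}(t)}{\log\lambda_{\max}(t)}\ge\kappa\Big\}.$$

For stabilizable $\theta$, the long-run average of $|x|^2+|u|^2$ is minimized by $u=-K(\theta)x$. Here $K(\theta)=B^TV$, where $V>0$ solves
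$$A^TV+VA-VBB^TV+I=0.\tag{II.2}$$
Both $V$ and $K$ are smooth in $\theta$.

Fix a stabilizable $\theta_0$, with corresponding $V_0$ and $K_0$, and put $\tilde u=u+K_0x$. Split the regressor into
$$\psi=(x,\tilde u^1,\dots,\tilde u^{m-1})=R\phi\in\mathbb R^q,\qquad z=e\cdot\phi,$$
where $e$ is the unit vector for which $z$ is a positive multiple of $\tilde u^m$. The first row of $[A,B]$ is uniquely of the form $R^T\alpha+\beta e$, so that
$$dx^1_t=(\alpha\cdot\psi_t+\beta z_t)\,dt+dw^1_t.\tag{II.3}$$
With $\omega$ denoting the other rows, $(\alpha,\beta,\omega)$ are linear coordinates for $\theta$. We regard $e$ also as the unit vector of $\mathbb R^D$ in the $\beta$ direction.

A displacement $(\dot A,\dot B)$ along $e$ has $\dot A=\dot BK_0$ and $\dot B\ne0$. Differentiating (II.2) at $\theta_0$ gives $\dot V=0$, and hence $\dot K=\dot B^TV_0\neq0$. This is the infinitesimal form of Polderman's observation. We may therefore fix an open ball $O$ centred at $\theta_0$, and $\varepsilon_0>0$, with two properties. First, some entry of $K(\theta)$ is strictly monotone along $e$ in $O$. Second,
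$$(A-BK)^TV_0+V_0(A-BK)\le-\tfrac12I\qquad(\theta\in\bar O,\ \|K-K_0\|\le\varepsilon_0).\tag{II.4}$$
A law is *$\kappa$-exciting* if $P_\theta(\mathcal E_\kappa)=1$ for every $\theta\in O$.

Call a law *regular* if
$$\tilde u^i_t=\varepsilon_1\sin(2\pi it)\,x^1_t\quad(i<m),\qquad z_t=f_t\cdot\psi_t,\quad|f_t|\le\varepsilon_1,$$
with $f$ adapted. The constant $\varepsilon_1>0$ is fixed so small that $u_t=-K_tx_t$ with $\|K_t-K_0\|\le\varepsilon_0$. The choice $z_t=\varepsilon_1\sin(2\pi mt)x^1_t$ is called *probing*.

**Lemma 2.1.** Put $\bar\psi_t=(\psi_t,\varepsilon_1\sin(2\pi mt)x_t^1)$. There are $c,C>0$ such that the following holds for every regular law, every $\theta\in O$ and all integers $s\ge0$, $T\ge1$. We have $\sup_tE_\theta|x_t|^2\le C$, and with probability at least $1-C/T$,
$$\int_s^{s+T}|x_t|^2dt\le CT,\qquad\int_s^{s+T}\bar\psi_t\bar\psi_t^Tdt\ge cTI.$$

*Proof:* By (II.4),
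$$d(x^TV_0x)\le(\operatorname{tr}V_0-|x|^2/2)\,dt+2x^TV_0\,dw.$$
This gives the moment bound and, by Chebyshev's inequality, the first integral bound.

Write $\bar\psi_t=\Gamma(t)x_t$. The matrix $\Gamma$ is smooth and periodic, and $\int_0^1\Gamma\Gamma^T\ge c_0I$ for some $c_0>0$. For a unit vector $p$, the process $y=p\cdot\bar\psi$ has drift bounded by $C|x|$. Itô's formula for $y^2$ on $[s,s+T]$ gives
$$c_0T\le C|x_{s+T}|^2+2\Big\|\int\Gamma x\,(\Gamma dw)^T\Big\|+C\Big(\int y^2\Big)^{1/2}\Big(\int|x|^2\Big)^{1/2}.$$
The first two terms do not depend on $p$, and their sum is at most $c_0T/2$ with probability at least $1-C/T$. The lower bound follows. ∎

Apply the lemma on dyadic intervals and use the Borel–Cantelli lemma. For a regular law and $\theta\in O$, almost surely $\lambda_{\max}(t)$ and all eigenvalues of $\int_0^t\psi\psi^T$ are of exact order $t$. The same holds for $\lambda_{\min}(t)$ on the event that the law probes from some time on.

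Finally, if $\theta,\theta'\in O$ differ only in $\alpha$, Pinsker's inequality gives, for every regular law,
$$\|P_\theta-P_{\theta'}\|_T\le C|\alpha-\alpha'|\sqrt T.\tag{II.5}$$

## III. MAXIMUM LIKELIHOOD ESTIMATION

Let $\hat\theta_t$ be the recursive least squares estimate, which maximizes $L_t(\theta)-|\theta|^2/2$. Put $\Phi_t=I_n\otimes G_t$ and $W_t(\theta)=|\hat\theta_t-\theta|^2_{\Phi_t}$. Let $Q$ be the law of $x$ under the standard Gaussian prior. The posterior is then $N(\hat\theta_t,\Phi_t^{-1})$, so
$$\frac{dP_\theta}{dQ}\Big|_{\mathcal F_t}=e^{|\theta|^2/2}(\det\Phi_t)^{1/2}e^{-W_t(\theta)/2}.\tag{III.1}$$
The reciprocal of (III.1) is a positive $P_\theta$-martingale. Hence $W_t(\theta)\le\log\det\Phi_t+O(1)$ almost surely, which is the Lai–Wei bound. A first moment argument based on the same identity provides our benchmark.

**Theorem 3.1.** For every feedback law and all $\kappa,\delta>0$, the set
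$$\Big\{\theta:\ P_\theta\big(\mathcal E_\kappa\cap\{\limsup_t|\hat\theta_t-\theta|\ge\delta\}\big)>0\Big\}$$
has Hausdorff dimension at most $\max(D-\kappa\delta^2,0)$.

*Proof:* Suppose not. The set is Borel, so by Frostman's lemma [12] it carries a compactly supported probability $\nu$ with $\nu(B(y,r))\le Cr^s$, for some $s>\max(D-\kappa\delta^2,0)$. Choose $D-s<a''<a'<\kappa\delta^2$.

Let $\tau_j$ be the first time at which $\log\det G_t=j$, and put $\Lambda_j=\lambda_{\max}(\tau_j)\ge e^{j/(n+m)}$. On $[\tau_j,\tau_{j+1}]$ we have $\Phi_{\tau_j}\le\Phi_t\le3\Phi_{\tau_j}$. The process $\Phi_t(\hat\theta_t-\theta)$ is a continuous $P_\theta$-local martingale with bracket $\Phi_t-I$. Its increment after $\tau_j$, multiplied by $\Phi_{\tau_j}^{-1/2}$, therefore has bracket at most $2I$ up to time $\tau_{j+1}$. The exponential inequality and the Borel–Cantelli lemma give, almost surely for large $j$,
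$$\sup_{\tau_j\le t\le\tau_{j+1}}\sqrt{W_t(\theta)}\le\sqrt{W_{\tau_j}(\theta)}+C\sqrt{\log j}.$$
Since $W_t\ge\lambda_{\min}(t)|\hat\theta_t-\theta|^2$, the event in the theorem almost surely forces infinitely many of the events
$$A_j(\theta)=\{\tau_j<\infty,\ W_{\tau_j}(\theta)\ge a'\log\Lambda_j\}.$$

On $A_j(\theta)$ we have $e^{-W_{\tau_j}/2}\le\Lambda_j^{-a''/2}e^{-cW_{\tau_j}}$, where $c=(1-a''/a')/2$. Tile $\mathbb R^D$ by cubes of side $\Lambda_j^{-1/2}$. On each cube $\sqrt{W_{\tau_j}}$ varies by at most $\sqrt D$, and the $\nu$-mass is at most $C\Lambda_j^{(D-s)/2}$ times the volume. Thus
$$\int e^{-cW_{\tau_j}}d\nu\le C\Lambda_j^{(D-s)/2}\int e^{-cW_{\tau_j}/2}d\theta=C'\Lambda_j^{(D-s)/2}(\det\Phi_{\tau_j})^{-1/2}.$$
By (III.1) at time $\tau_j$ and Fubini's theorem,
$$\int P_\theta(A_j(\theta))\,d\nu\le C\exp\Big(-\frac{(a''-D+s)\,j}{2(n+m)}\Big).$$
This is summable in $j$, which contradicts the choice of $\nu$. ∎

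In particular, under a $\kappa$-exciting law, $\lim\hat\theta_t$ is correct at almost every $\theta\in O$.

## IV. GEOMETRIC PROPERTIES

Fix $b\in(1,2]$ and $\gamma\in(0,1/8]$, and put
$$\sigma=b-1,\quad N_k=\lfloor b^k\rfloor,\quad\ell_k=\lfloor\gamma\sigma b^k\rfloor,\quad H_k=N_k+\ell_k,\quad r_k=2^{-N_k+3k}.$$
We use only indices $k\ge k_0$, where $k_0$ is so large that
$$\ell_k\ge5k,\qquad H_k+5k\le N_{k+1},\qquad2r_{k+1}\le r_k.\tag{IV.1}$$
Define two sets of binary digit positions:
$$\mathcal Z_\alpha=\bigcup_{k\ge k_0}(N_k,H_k],\qquad\mathcal Z_\beta=\bigcup_{k_0\le i<j}(N_j-N_i-2\ell_j,\ N_j-N_i+2\ell_j].$$

Given $\theta^\circ=(\alpha^\circ,\beta^\circ,\omega^\circ)\in O$ and a small $\eta>0$, let $\mu$ be the law of the following independent variables.

* To obtain $\alpha$, draw a vector from $N(\alpha^\circ,\eta^2I)$ conditioned to lie within $\sqrt\eta$ of $\alpha^\circ$. Round each coordinate down to a multiple of $2^{-N_{k_0}}$. Then append binary digits, which are zero at positions in $\mathcal Z_\alpha$ and independent fair bits elsewhere.
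* Put $\beta=\beta^\circ+\sum_{p\ge1}\beta_p2^{-p}$. Here $\beta_p=0$ if $p\in\mathcal Z_\beta$ or $2^{-p}>\eta/2$, and the other $\beta_p$ are independent fair bits. Thus $\beta\in[\beta^\circ,\beta^\circ+\eta]$.
* Let $\omega$ be uniform on the ball of radius $\eta$ about $\omega^\circ$. This variable is absent if $n=1$.

**Lemma 4.1.** Every Borel set of positive $\mu$-measure has Hausdorff dimension at least
$$D-bq\gamma-C_0\frac\gamma\sigma\log\frac1{\gamma\sigma},\tag{IV.2}$$
where $C_0$ is an absolute constant.

*Proof:* Let $n_\alpha(p)$ and $n_\beta(p)$ count the positions up to $p$ in the two sets. A ball of radius $2^{-p}$ has $\mu$-mass $O(2^{-Dp+qn_\alpha(p)+n_\beta(p)})$. By the mass distribution principle it suffices to bound these counts. A geometric sum gives $n_\alpha(p)\le b\gamma p$.

For $n_\beta$, group the intervals by the lag $s=j-i$. Since $1-b^{-s}\ge\sigma/2\ge4\gamma\sigma$, an interval of lag $s$ starts at or after $b^j(1-b^{-s})/2-1$. Those which meet $[1,p]$ therefore have total length at most
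$$\frac{16\gamma(p+1)}{1-b^{-s}}\le16\gamma(p+1)\Big(1+\frac1{s\sigma}\Big).$$
Summing over $s\le s_0=\lceil\log(1/(\gamma\sigma))/\log b\rceil$ gives at most $C\gamma\sigma^{-1}\log(1/(\gamma\sigma))(p+1)$, with $C$ absolute.

For $s>s_0$ we have $N_i\le\ell_j+1$. All such intervals with a given $j$ lie in $(N_j-4\ell_j,N_j+2\ell_j]$, so together they contribute at most $24\gamma(p+1)$. ∎

Call $h\in\mathbb R^q$ a *gain of level $k$* if
$$h=\sum_{k_0\le i<k}y_i,\qquad y_i\in2^{-H_i-3i}\mathbb Z^q,\quad|y_i|\le r_i.\tag{IV.3}$$
Call a sample $\theta$ of $\mu$ *interior* if, for every $j\ge k_0$, each coordinate of $\alpha$ reduced modulo $2^{-N_j}$ lies in $2^{-H_j}[2^{2-j},1-2^{2-j}]$. By (IV.1), the $j$ digits following position $H_j$ are fair. Hence
$$\mu(\theta\text{ is not interior})\le16q\,2^{-k_0}.\tag{IV.4}$$

The next lemma says that $\mu$ is unusually heavy along every line whose slope has the form (IV.3).

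**Lemma 4.2.** Uniformly over interior $\theta$ and gains $h$ of level $k$, the set
$$\mathcal B_k(\theta,h)=\big\{\theta':\ |\beta'-\beta|\le2^{-\ell_k-4k},\ \ |\alpha'-\alpha+(\beta'-\beta)h|_\infty\le2^{-H_k}\big\}$$
satisfies
$$\log_2\mu(\mathcal B_k(\theta,h))\ge-qH_k+q\gamma b^k-O(k).$$

*Proof:* Consider those $\beta'$ whose digits agree with the digits of $\beta$ up to position $\ell_k+4k$. They have probability at least $2^{-\ell_k-4k}$. Put $\xi=\beta'-\beta$. We claim that
$$\operatorname{dist}\big(\xi h,\ 2^{-N_j}\mathbb Z^q\big)\le3\cdot2^{-j-H_j}\qquad(k_0\le j\le k).\tag{IV.5}$$

The terms of (IV.3) with $i\ge j$ contribute at most $2r_j|\xi|\le2\cdot2^{-j-H_j}$.

For $i<j$, the gap in $\mathcal Z_\beta$ splits $\xi$ as $\xi'+\xi''$, where
$$\xi'\in2^{-(N_j-N_i-2\ell_j)}\mathbb Z,\qquad|\xi''|\le2^{-(N_j-N_i+2\ell_j)}.$$
Since $2\ell_j\ge\ell_i+3i$, we have $\xi'y_i\in2^{-N_j}\mathbb Z^q$. Also $|\xi''y_i|\le2^{-H_j-\ell_j+3i}\le4^{-j}2^{-H_j}$. Summing over $i<j$ proves (IV.5).

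Because $\theta$ is interior, (IV.5) shows that $\alpha-\xi h$ still has zero digits in all the blocks $(N_j,H_j]$ with $j\le k$. It also lies in the same dyadic cube of side $2^{-N_{k_0}}$ as $\alpha$, since for $j=k_0$ there are no terms with $i<j$. Consequently the dyadic cube of side $2^{-H_k}$ containing it has probability at least
$$c_1\,2^{-qH_k+q(\ell_{k_0}+\dots+\ell_k)},$$
where $c_1>0$ does not depend on $k$, $\theta$ or $h$. Integrate over $\beta'$, and note that
$$q\sum_{i=k_0}^k\ell_i-\ell_k=\gamma b^k(qb-\sigma)-O(k)\ge q\gamma b^k-O(k).\qquad∎$$

*The scalar example:* For $n=m=1$, holding $z=hx$ reveals only the number $\alpha+h\beta$. Under a smooth prior, an interval of length $2^{-H_k}$ for this number has probability of order $2^{-H_k}$. Under $\mu$, the interval around its true value is heavier by a factor $2^{\gamma b^k-O(k)}$. A feedback law can conceal this excess only by varying its gain, and such variation is excitation. Lemma 5.3 below makes this precise.

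## V. A MASKING SCHEME

Fix $\delta>0$ with $\theta^\circ+\delta e\in O$, and take $\eta<\delta/4$. In Lemmas 5.1–5.3, the constants $c,C$ may depend on $\delta$ and $\eta$, but not on $k$ or $k_0$.

Let $g(y)=\cos^2(\pi y/2)$ on $[-1,1]$. This is a probability density with Fisher information $\pi^2$. The second prior $\mu'$ has independent components:

* $\alpha$ is $N(\alpha^\circ,\eta^2I)$;
* $(\beta-\beta^\circ-\delta)/\eta$ has density $g$;
* $\omega$ is distributed as under $\mu$.

We also need smoothed versions $\mu_k$ of $\mu$. Replace all digits of $\alpha$ after position $H_k$ by fair bits. Then add to each coordinate $2^{-H_k-k}$ times an independent variable with density $g$. The laws of $\beta$ and $\omega$ are unchanged. For small $\eta$ and large $k_0$, the measures $\mu$ and $\mu_k$ are supported in $O$.

Put
$$T_k=2^{2N_k-2k},\qquad t_k=2^{2H_k},\qquad T_k'=2^{2H_k+4k}.$$
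By (IV.1), $T_k<t_k<T_k'<T_{k+1}$. The replacement of digits can be coupled so that each coordinate moves by at most $2^{-N_{k+1}}$. The resulting law of $\alpha$ is a mixture of uniform laws on cubes of side $2^{-H_k}$, so the smoothing changes it by at most $q2^{-k}$ in total variation. Hence (II.5) gives, for every regular law,
$$\|P_{\mu_k}-P_\mu\|_{T_{k+1}}\le C2^{-k}.\tag{V.1}$$

Define the observable processes
$$X_t=\eta^{-2}I+\int_0^t\psi\psi^Tds,\qquad\bar f_t=X_t^{-1}\int_0^t\psi z\,ds,$$
$$v_t=z_t-\bar f_t\cdot\psi_t,\qquad S_t=\int_0^tv^2ds.$$
Differentiation gives
$$d\bar f=X^{-1}\psi v\,dt,\qquad d\operatorname{tr}X^{-1}=-|X^{-1}\psi|^2dt,\tag{V.2}$$
and, for all $\alpha$ and $\beta$,
$$\eta^{-2}|\alpha|^2+\int_0^t(\alpha\cdot\psi+\beta z)^2ds=|\alpha+\beta\bar f_t|^2_{X_t}+\beta^2S_t.\tag{V.3}$$
With $Y_t=\eta^{-2}\alpha^\circ+\int_0^t\psi\,dx^1$, put
$$M_t(\theta)=\nabla_\alpha L_t(\theta)-\eta^{-2}(\alpha-\alpha^\circ)=Y_t-X_t(\alpha+\beta\bar f_t).\tag{V.4}$$
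Under $P_\theta$ we have $dM_t(\theta)=\psi_t\,dw^1_t$. The drift in (II.3) equals $\psi\cdot X^{-1}(Y-M(\theta))+\beta v$.

Under $\mu'$, the posterior of $\alpha$ given $\beta$ is Gaussian with mean $X^{-1}Y-\beta\bar f$. The posterior mean of $M_t(\theta)$ under $\mu'$ is therefore zero. Let $M^k_t$ be its posterior mean under $\mu_k$. Let $\Delta^k_t\in[\delta/2,2\delta]$ be the posterior mean of $\beta$ under $\mu'$ minus that under $\mu_k$.

The likelihood factorizes over rows, so $\omega$ has the same posterior under both priors. Thus the drift of $x$ under $P_{\mu'}$ differs from that under $P_{\mu_k}$ only in the first coordinate, and there by
$$\zeta^k_t=\psi_t\cdot X_t^{-1}M^k_t+\Delta^k_tv_t.\tag{V.5}$$

**The scheme.** Use $f_t=0$ until time $T_{k_0}$, and put $h_{k_0}=0$. Stage $k\ge k_0$ has two phases.

(i) *Masking.* On $[T_k,T_k')$ use
$$f_t=\bar f_t-X_t^{-1}M^k_t/\Delta_t^k,$$
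which makes $\zeta^k_t=0$.

(ii) *Holding.* Round $\bar f_{T_k'}-h_k$ to a nearest point $y_k$ of $2^{-H_k-3k}\mathbb Z^q$. Put $h_{k+1}=h_k+y_k$, and use $f_t=h_{k+1}$ on $[T_k',T_{k+1})$.

Let $\tau$ be the first time in a masking phase at which the prescribed gain has $|f_t|\ge\varepsilon_1$, or at which $|\bar f_t-h_k|\ge r_k/2$. From time $\tau$ on, the scheme is abandoned and the law probes forever.

Before $\tau$, each $h_k$ is a gain of level $k$, and $|h_k|\le2r_{k_0}<\varepsilon_1/2$, provided $k_0$ is large. The posterior means are smooth functions of $\int\phi\,dx^T$ and $G_t$. Under Wiener measure, each masking phase is therefore an equation for these statistics which is driven by $x$, has locally Lipschitz coefficients, and is stopped while the gain is still bounded. So the scheme defines a regular feedback law.

**Lemma 5.1.** Let $k_0$ be large. Outside an event of $P_{\mu_k}$-probability at most $C2^{-k}$, the inequality $\tau\ge T_k$ implies
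$$\tau\ge T_{k+1}\qquad\text{and}\qquad\int_{T_k}^{T_{k+1}}(\zeta^k_t)^2dt\le C2^{-k}.$$

*Proof:* We first show that each of the following has probability at least $1-C2^{-k}$:

(a) $cTI\le X_T\le CTI$ at $T=T_k$, $T=T_k'$ and, if $k>k_0$, $T=T'_{k-1}$;

(b) $\sup_t|M^k_t|^2\le2^{-k}T_k'$;

(c) $\int_0^{T_k'}(\psi\cdot X^{-1}M^k)^2dt\le4^k$.

Statement (a) follows from Lemma 2.1.

For (b), let $F_k$ be the density of $\alpha$ under $\mu_k$. Convolution does not increase Fisher information, so $E|\nabla\log F_k|^2\le q\pi^24^{H_k+k}$. Integration by parts in $\alpha$ gives
$$M^k_t=-E_{\mu_k}\big[\nabla\log F_k(\alpha)+\eta^{-2}(\alpha-\alpha^\circ)\,\big|\,\mathcal F_t\big].$$
This is a martingale with second moment at most $C4^{H_k+k}=C4^{-k}T_k'$. Doob's inequality gives (b).

For (c), write $M=M(\theta)$. Under $P_\theta$, Itô's formula gives
$$d|M|^2_{X^{-1}}=d\log\det X-(\psi\cdot X^{-1}M)^2dt+2\psi\cdot X^{-1}M\,dw^1.$$
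Hence $E_{\mu_k}\int_0^{T_k'}(\psi\cdot X^{-1}M)^2dt\le C\log T_k'\le C2^k$. By conditional Jensen, the same bound holds with $M^k$ in place of $M$. Markov's inequality gives (c).

Now assume (a)–(c) and $\tau\ge T_k$. During the preceding holding phase, $X_t(\bar f_t-h_k)$ is constant. At the start of that phase the rounding error is at most $C(T'_{k-1})^{-1/2}$. So (a) gives
$$|\bar f_{T_k}-h_k|\le C\sqrt{T'_{k-1}}/T_k\le CT_k^{-1/2}.$$
For $k=k_0$ the left side is zero.

While masking, (c) gives $\int_{T_k}^tv^2\le C4^k$. By (V.2) and the Cauchy–Schwarz inequality,
$$|\bar f_t-h_k|\le CT_k^{-1/2}+C2^k(\operatorname{tr}X_{T_k}^{-1})^{1/2}\le C2^{-N_k+2k}<r_k/2.$$
By (a) and (b),
$$|f_t|\le|h_k|+r_k+C\sqrt{T_k'}/T_k<\varepsilon_1.$$
Both strict inequalities hold when $k_0$ is large. Hence $\tau\ge T_{k+1}$.

It remains to bound $\zeta^k$ in the holding phase. For $(\alpha,\beta)=(-h_{k+1},1)$, the left side of (V.3) is constant during that phase. Therefore
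$$S_{T_{k+1}}-S_{T_k'}\le|h_{k+1}-\bar f_{T_k'}|^2_{X_{T_k'}}\le C4^{-H_k-3k}T_k'=C4^{-k}.$$
Together with (V.2), (V.5) and (b), this gives
$$\int_{T_k'}^{T_{k+1}}(\zeta^k)^2dt\le2\sup_t|M^k_t|^2\operatorname{tr}X_{T_k'}^{-1}+C4^{-k}\le C2^{-k}.\qquad∎$$

**Lemma 5.2.** Put $\varepsilon'=q\eta+C2^{-k_0/2}$, with $C$ sufficiently large. Then
$$\|P_\mu-P_{\mu'}\|_\infty\le\varepsilon',\qquad P_\mu(\tau<\infty)\le\varepsilon'.$$

*Proof:* Let $\mathsf E$ denote expectation under Wiener measure, and put
$$p_k=\mathsf E\big[Z^\mu_{T_k}\wedge Z^{\mu'}_{T_k};\ \tau\ge T_k\big].$$
Before $T_{k_0}$ we have $z=0$, so $\beta$ does not affect the data. Truncating the Gaussian costs at most $q\eta$ in total variation. By (II.5), changing its digits after position $N_{k_0}$ costs at most $C2^{-k_0}$. Thus $p_{k_0}\ge1-q\eta-C2^{-k_0}$.

We claim that $p_{k+1}\ge p_k-C2^{-k/2}$. By (V.1), we may replace $\mu$ by $\mu_k$ in both $p_k$ and $p_{k+1}$.

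Let $\rho$ be the first time at which $\int_{T_k}^t(\zeta^k)^2$ reaches twice the bound in Lemma 5.1, or $T_{k+1}$ if that comes first. Write $Z,Z'$ for the densities of $P_{\mu_k},P_{\mu'}$ at time $T_k$, and $ZU,Z'U'$ for their densities at time $\rho$.

Given $\mathcal F_{T_k}$, the two conditional laws on $\mathcal F_\rho$ have relative entropy at most $C2^{-k}$, by Girsanov's theorem. Pinsker's inequality yields
$$\mathsf E[(U-U')^+\mid\mathcal F_{T_k}]\le C2^{-k/2}.$$
Put $\mathcal A=\{\tau\ge T_{k+1},\ \rho=T_{k+1}\}\in\mathcal F_\rho$. Since $\mathsf E[U\mid\mathcal F_{T_k}]=1$,
$$\begin{aligned}p_{k+1}&\ge\mathsf E[(Z\wedge Z')(U\wedge U');\mathcal A]\\&\ge p_k-\mathsf E[Z(U-U')^+]-P_{\mu_k}(\{\tau\ge T_k\}\setminus\mathcal A).\end{aligned}$$
Lemma 5.1 bounds the last term, and the claim follows.

Summing gives $p_k\ge1-\varepsilon'$ for every $k$. Letting $k\to\infty$ proves both assertions. ∎

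**Lemma 5.3.** Suppose that $\kappa<\kappa_1:=q\gamma/(b^2(\delta+\eta)^2)$. If $k_0$ is large, then
$$P_\mu\big(\liminf_t\lambda_{\min}(t)/\log t>\kappa\big)\ge1-3\varepsilon'.$$

*Proof:* By (V.3) and (V.4),
$$L_t(\theta)-\frac{|\alpha-\alpha^\circ|^2}{2\eta^2}=-\frac12|M_t(\theta)|^2_{X_t^{-1}}+\Pi_t(\beta)+(\text{terms free of }\alpha,\beta),$$
where $\Pi_t$ is a polynomial with $\Pi_t''=-S_t$. Integrating out the Gaussian $\alpha$ in $Z^{\mu'}_t$, we obtain
$$\frac{Z^\mu_t}{Z^{\mu'}_t}\ge\det(\eta^2X_t)^{1/2}\;\frac{\int\exp\big(-\frac12|M_t(\theta')|^2_{X_t^{-1}}+\Pi_t(\beta')\big)\,d\mu(\theta')}{\int e^{\Pi_t(\beta')}\,d\mu'(\theta')}.\tag{V.6}$$

Under $P_{\mu'}$, the left side is a positive martingale, so it is almost surely bounded in $t$.

Let $\bar\beta_t$ be the posterior mean of $\beta$ under $\mu'$. Since $\Pi_t'$ is affine, $\Pi_t'(\bar\beta_t)$ is the posterior mean of $\Pi_t'(\beta)$. By integration by parts, this equals minus the posterior mean of the logarithmic derivative of the prior density of $\beta$. It is therefore an $L^2$-bounded martingale, and it too is almost surely bounded. Taylor's formula now gives
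$$\Pi_t(\beta')\le\Pi_t(\bar\beta_t)+O(1)\quad\text{on }\operatorname{supp}\mu',$$
$$\Pi_t(\beta')\ge\Pi_t(\bar\beta_t)-\tfrac12(\delta+\eta)^2S_t-O(1)\quad\text{on }\operatorname{supp}\mu.$$
Substituting these bounds in (V.6), we get
$$(\delta+\eta)^2S_t\ge\log\det X_t+2\log\int\exp\big(-\tfrac12|M_t(\theta')|^2_{X_t^{-1}}\big)\,d\mu(\theta')-O(1).\tag{V.7}$$

The validity of (V.7) for all $t$, with some finite constant, is an event of $\mathcal F_\infty$. It has $P_{\mu'}$-probability one. By Lemma 5.2 and (IV.4), the following therefore hold together with $P_\mu$-probability at least $1-3\varepsilon'$: inequality (V.7) is valid, $\tau=\infty$, and the true $\theta$ is interior. We work on this event.

Take $t=t_k$. Almost surely $X_t$ has exact order $t$. Since $E_\mu|M_{t_k}(\theta)|^2\le Ct_k$, the Borel–Cantelli lemma gives $|M_{t_k}(\theta)|_{X_{t_k}^{-1}}=O(k)$.

As $\tau=\infty$, we have $|\bar f_{t_k}-h_k|\le r_k$. Hence every $\theta'\in\mathcal B_k(\theta,h_k)$ satisfies
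$$|\alpha'-\alpha+(\beta'-\beta)\bar f_{t_k}|\le\sqrt q\,2^{-H_k}+r_k2^{-\ell_k-4k}\le Ct_k^{-1/2}.$$
By (V.4), $|M_{t_k}(\theta')|_{X_{t_k}^{-1}}=O(k)$ uniformly on this set. Also $\log\det X_{t_k}=2qH_k\log2+O(1)$. Lemma 4.2 and (V.7) now give
$$(\delta+\eta)^2S_{t_k}\ge2q\gamma b^k\log2-O(k^2).$$
The process $S$ is nondecreasing, and $\log t_{k+1}\le2b^{k+2}\log2$. Therefore
$$\liminf_tS_t/\log t\ge\kappa_1.\tag{V.8}$$

We also have $\limsup_t|\bar f_t|\le2r_{k_0}$. In masking phases this follows from $\tau=\infty$. In holding phases it follows from the constancy of $X_t(\bar f_t-h_{k+1})$, since $X_t$ has exact order $t$ and the rounding errors tend to zero.

Fix $\kappa'\in(\kappa,\kappa_1)$. Suppose that $\lambda_{\min}(t)\le\kappa'\log t$ along a sequence $t\to\infty$, and write the corresponding unit eigenvectors as $R^T\alpha_t+\beta_te$. By (V.3),
$$|\alpha_t+\beta_t\bar f_t|^2_{X_t}+\beta_t^2S_t\le\kappa'\log t+C.$$
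So $\alpha_t+\beta_t\bar f_t\to0$, and (V.8) gives $\limsup\beta_t^2\le\kappa'/\kappa_1$. Since the eigenvectors have unit length,
$$1\le\sqrt{\kappa'/\kappa_1}\,(1+2\|R\|r_{k_0}).$$
This is false for large $k_0$. ∎

**Theorem 5.4.** Let $\theta^\circ$ and $\theta^\circ+\delta e$ belong to $O$. Let $b\in(1,2]$ and $\gamma\in(0,1/8]$ satisfy $\kappa\delta^2<q\gamma/b^2$, and let $\varepsilon>0$. Then there are a regular $\kappa$-exciting law with $z=0$ on $[0,1]$, and priors $\mu,\mu'$, such that:

(i) $\mu$ is supported within distance $\varepsilon$ of $\theta^\circ$, and every Borel set of positive $\mu$-measure has dimension at least (IV.2);

(ii) $\mu'$ is absolutely continuous and has mass at least $1-\varepsilon$ within distance $\varepsilon$ of $\theta^\circ+\delta e$;

(iii) $\|P_\mu-P_{\mu'}\|_\infty\le\varepsilon$.

*Proof:* Choose $\eta$ small and then $k_0$ large, so that (i), (ii) and the preceding lemmas hold and $6\varepsilon'\le\varepsilon$. It remains to secure excitation at *every* plant of $O$. Put
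$$\tau'=\inf\{t\ge1:\ \lambda_{\min}(t)\le\kappa\log t-C_1\}.$$
By Lemma 5.3, $P_\mu(\tau'<\infty)\le4\varepsilon'$ when $C_1$ is large. By Lemma 5.2, $P_{\mu'}(\tau'<\infty)\le5\varepsilon'$.

Modify the law so that it probes forever from time $\tau\wedge\tau'$. This changes no probability on $\{\tau'=\infty\}$, so the new total variation distance is at most $6\varepsilon'$.

Let $\theta\in O$. If $\tau'=\infty$, then $\lambda_{\min}(t)>\kappa\log t-C_1$ for all $t\ge1$. Otherwise the law eventually probes, and $\lambda_{\min}(t)$ grows linearly. In both cases $\lambda_{\max}(t)$ has exact order $t$, so $\mathcal E_\kappa$ holds almost surely. ∎

**Theorem 5.5.** Let $\delta>0$ be smaller than the radius of $O$, let $a=\kappa\delta^2\le q/64$, and let $p<1$. Put $\chi=q^{-1}\log(q^2/a)$. There is a regular $\kappa$-exciting law such that every estimator $\vartheta$ which is correct at Lebesgue almost every $\theta\in O$ satisfies
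$$\dim_H\big\{\theta\in O:\ P_\theta(|\vartheta-\theta|>\delta)\ge p\big\}\ \ge\ D-a\big(1+C\sqrt\chi+C\chi\big).$$
Here $C$ is an absolute constant.

*Proof:* Take $\sigma=\min(1,\sqrt\chi)$, $b=1+\sigma$ and $\gamma=b^3a/q\le1/8$. Apply Theorem 5.4 at $\theta^\circ=\theta_0$, with a displacement $\delta'>\delta$ such that $\theta_0+\delta'e\in O$ and $\kappa\delta'^2<ba$. Choose $\varepsilon$ so small that both closed $\varepsilon$-balls lie in $O$, and that $2\varepsilon<\min(\delta'-\delta,1-p)$.

By (ii) and almost everywhere correctness, the event $\{|\vartheta-\theta_0-\delta'e|\le\varepsilon\}$ has $P_{\mu'}$-probability at least $1-\varepsilon$. By (iii), its $P_\mu$-probability exceeds $p$. On this event $|\vartheta-\theta|>\delta$ for every $\theta\in\operatorname{supp}\mu$. So the set in the theorem has positive $\mu$-measure.

Since $\sigma\ge1/q$, we have $\log(1/(\gamma\sigma))\le q\chi$. The codimension in (IV.2) is therefore at most
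$$b^4a+8C_0a\chi/\sigma\le a\big(1+15\sqrt\chi+8C_0(\sqrt\chi+\chi)\big).\qquad∎$$

**Theorem 5.6.** For every $\kappa<\infty$ there is a regular $\kappa$-exciting law with the following property. For every estimator $\hat K$ of the optimal gain and every nonempty open $O'\subset O$,
$$\dim_H\big\{\theta\in O':\ P_\theta(\hat K\ne K(\theta))>0\big\}=D.$$
The same holds for every estimator of $\theta$ itself.

*Proof:* Let $(\theta_i)$ be a dense sequence in $O$. Choose $\delta_i\to0$ with $\theta_i+\delta_ie\in O$ and $\gamma_i:=8\kappa\delta_i^2/q\le1/8$.

Use $z=0$ on $[0,1]$, and put $E_i=\{i-1\le|x^1_1|<i\}$. On $\mathcal F_1$, the law $P_\theta$ is equivalent to Wiener measure and continuous in $\theta$. Hence $c_i=\min_{\theta\in\bar O}P_\theta(E_i)>0$.

Choose $\varepsilon_i<\min(c_i/2,\delta_i)$ so small that the closed $\varepsilon_i$-balls $U_i$ and $U_i'$, centred at $\theta_i$ and $\theta_i+\delta_ie$, lie in $O$ and have disjoint images under $K$. This is possible because an entry of $K$ is strictly monotone along $e$.

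Theorem 5.4 with $b=2$ supplies an $i$-th law and priors $\nu_i,\nu_i'$. After time $1$, follow the $i$-th law on the event $E_i$. The combined law is regular and $\kappa$-exciting.

Let $\mathcal N$ be the set in the theorem. If $\mathcal N$ has positive Lebesgue measure, there is nothing to prove. Otherwise take any $i$ with $U_i\cup U_i'\subset O'$, and put $\mathcal H=\{\hat K\in K(U_i')\}$.

By (ii), $P_{\nu_i'}(E_i\setminus\mathcal H)\le\varepsilon_i$. The combined law agrees with the $i$-th law on $E_i$, so (iii) gives
$$P_{\nu_i}(E_i\cap\mathcal H)\ge c_i-2\varepsilon_i>0.$$
On $\mathcal H$, the estimate is wrong for every $\theta\in U_i$. Thus $\nu_i(\mathcal N)>0$.

There are arbitrarily large such $i$, and $\gamma_i\to0$. By (IV.2), $\dim_H\mathcal N=D$.

For an estimator $\vartheta$ of the plant, apply this result to $K(\vartheta)$, defined as zero when $\vartheta$ is not stabilizable. ∎

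*Remark 1:* Under these laws, any two plants of $O$ can be told apart with certainty. Indeed, $\lambda_{\min}\to\infty$ forces $L_t(\theta')-L_t(\theta)\to-\infty$ almost surely under $P_\theta$, for $\theta'\ne\theta$. That pairwise singularity need not yield an everywhere correct estimator is known for abstract families of measures [13], and Doob's theorem [3] is the classical source of almost everywhere consistency. Theorem 5.6 shows that a stable linear system can exhibit this gap on a set of full dimension.

*Remark 2:* For fixed $a=\kappa\delta^2$, the codimensions in Theorems 3.1 and 5.5 both tend to $a$ as $n+m\to\infty$. In this worst-case sense, least squares is asymptotically optimal among almost everywhere correct estimators. For fixed $n,m$ and small $a$, the two bounds differ by a factor of order $\log(1/a)$. We have not determined whether that factor is necessary.
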